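# Adversarial Learning for Unknown View Tomography Is Tempered Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial methods for unknown view tomography simulate noisy projections and match them to the measurements in Wasserstein distance. Their guarantees assume infinitely many measurements. We determine what the Wasserstein objective computes from $L$ projections of length $m$ when both numbers are large. Up to an additive constant and a scale, it is an entropic transport cost with an explicit temperature, although no entropy term is ever added. For subexponential $L$, it is the objective of expectation-maximization with an altered noise variance. Two consequences follow. If the simulator uses the true, fixed noise level $\sigma$, then even $e^{Cm}$ projections do not suffice for any $C$, and with $e^{o(m)}$ projections the reconstruction collapses to the mean projection. If the simulated noise level is learned, it settles at the wrong value $\sigma\sqrt{1-L^{-2/m}}$, and the reconstruction is consistent however slowly $L$ grows with $m$. Learning one scalar thus removes the curse of dimensionality, with no restriction on the critic.

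## I. Introduction

In cryo-electron microscopy (cryo-EM) and in tomography of moving objects, the projection angles are not observed and their distribution is unknown. One family of methods estimates or orders the angles [2], [3]. A second fits moments or maximizes the marginalized likelihood [4]. A third passes a candidate object through a simulator and trains it against a Wasserstein critic [5]. Examples are AmbientGAN [6], CryoGAN [7] and the UVTomo-GAN of Zehni and Zhao [1], which also learns the angle distribution.

The guarantees in [1], [7] concern exact equality of the simulated and true distributions. Zehni and Zhao leave the sample complexity open. They also report using a smaller critic on noisy data to avoid overfitting, and they compare with expectation-maximization (EM) only experimentally.

General theory does not settle these matters. Minimum Wasserstein estimators are consistent in fixed dimension [8]. They can converge as slowly as $L^{-2/m}$ [9], and finite samples create false minima [10]. Known remedies restrict the critic [9], [12], smooth the measures [11], or add an entropy term [13]. Rigollet and Weed [14] showed that, once such a term is added with the right weight, transport minimization is maximum likelihood deconvolution. In source coding, a random codebook of exponential size realizes transport under a mutual information constraint, to leading order in the dimension [15]. That precision cannot detect an image, whose contribution to the squared cost is $O(1)$ against a noise contribution of order $m$.

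### A. Contributions

We analyze the unregularized objective, with the critic ranging over all 1-Lipschitz functions, at the precision at which the image is visible.

1. The empirical Wasserstein loss is a population entropic transport cost, uniformly over a nonparametric class of generators (Theorem 1). For subexponential $L$, optimizing the angle distribution turns it into a tempered likelihood (Theorem 2).
2. With the true noise level in the simulator, we find the exact condition for consistency and a regime of total collapse (Theorem 3).
3. With a learned noise level, consistency requires no growth rate of $L$ relative to $m$ (Theorem 4).

To our knowledge these results are new. Several ideas in the proofs are borrowed. Selecting a sample by a Gumbel race is the Poisson functional representation [16]. The passage from extreme value noise to entropy is familiar in matching markets [17], [18]. Lemma 4 is a weighted spherical analogue of the concentration of Voronoi volumes in [19]. The step from entropic transport to likelihood is that of [14], and collapse at high temperature is familiar from deterministic annealing [20] and from [13].

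Sections II and III give the model and the estimators. Section IV states the results, Section V evaluates the constants, and Section VI concludes. All proofs are in the Appendix.

## II. Projection Formation Model

Let $\mathcal P_\theta g$ be the parallel beam projection at angle $\theta$ of an image $g$ supported in the unit disk. We identify $L^2[-1,1]$ with $\ell^2$ through the Hartley basis, ordered by frequency, and let $\Pi_m$ keep the first $m$ coefficients. The measurements are

$$\zeta_\ell=\Pi_m x_\ell+\sigma z_\ell,\qquad x_\ell=\mathcal P_{\theta_\ell}f,\qquad \ell=1,\dots,L,$$

with independent $\theta_\ell\sim p$ and $z_\ell\sim\mathcal N(0,I_m)$. The image $f$ and the distribution $p$ are fixed and unknown.

All limits are along a sequence of problems satisfying

$$m\to\infty,\qquad L\to\infty,\qquad 0<\sigma\le\bar\sigma,\qquad m\sigma^2L^{-2/m}\to\infty, \tag{1}$$

where $\bar\sigma$ is a constant. The per-pixel signal-to-noise ratio (SNR) is of order $1/(m\sigma^2)$. For $\log L=O(m)$, the last condition therefore says only that the SNR tends to zero. Fixed $\sigma$ is allowed.

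## III. Method

### A. Image representation

Let $\mathcal F$ consist of the images supported in the unit disk whose supremum norm and total variation are at most a fixed $B$. Assume $f\in\mathcal F$. For $g\in\mathcal F$ and any angle distribution $q$, let $\mu_{g,q}$ be the law of $\mathcal P_\theta g$ with $\theta\sim q$.

Write $\mathcal M$ for the set of these laws and $\mathcal K\subset\ell^2$ for the set of all projections of images in $\mathcal F$. The true clean law is $\nu=\mu_{f,p}$, and its mean is $\bar x$.

### B. Adversarial learning for reconstruction

A generator with clean law $\mu$ and noise level $s\in[0,\bar\sigma]$ outputs $\Pi_mX+sZ$, where $X\sim\mu$ and $Z\sim\mathcal N(0,I_m)$ are independent. Call the output law $P_{\mu,s}$. Against an optimal critic, its loss is

$$\mathcal W(\mu,s)=\sup_{\mathrm{Lip}(\mathcal D)\le1}\Big\{\frac1L\sum_{\ell}\mathcal D(\zeta_\ell)-\int\mathcal D\,dP_{\mu,s}\Big\}=W_1\Big(P_{\mu,s},\frac1L\sum_\ell\delta_{\zeta_\ell}\Big).$$

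We study two estimators. The first minimizes $\mathcal W(\cdot,\sigma)$ over $\mathcal M$. It simulates the true noise, as in [1]. The second minimizes $\mathcal W$ over $\mathcal M\times[0,\bar\sigma]$ and does not use $\sigma$.

### C. Maximum marginalized likelihood estimation

The log-likelihood at temperature $\tau>0$ is

$$\mathcal L_\tau(g,q)=\frac\tau L\sum_{\ell=1}^L\log\int\exp\Big(-\frac{\|\zeta_\ell-\Pi_m\mathcal P_\theta g\|^2}{2\tau}\Big)\,q(d\theta).$$

This is the objective of EM run with noise variance $\tau$. The true likelihood corresponds to $\tau=\sigma^2$.

## IV. Analysis

### A. Notations

Set

$$\rho=\sqrt{1-L^{-2/m}},\qquad \tau_s=s\sigma\,\frac{1-\rho^2}{\rho},\qquad \Lambda_s=\sqrt{m(s^2+\sigma^2-2\rho s\sigma)}.$$

With $\mathrm{MI}$ denoting mutual information, the entropic transport cost is

$$\mathcal E_\tau(P,P')=\inf_{A\sim P,\ A'\sim P'}\ \tfrac12\mathbb E\|A-A'\|^2+\tau\,\mathrm{MI}(A;A').$$

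The second term is omitted when $\tau=0$.

We call $\hat\mu=\mu_{\hat f,\hat p}$ *consistent* if $W_2(\hat\mu,\nu)\to0$ in probability. By compactness, this means that $(\hat f,\hat p)$ approaches the set $\{(g,q):\mu_{g,q}=\nu\}$, in $L^2$ for the image and weakly for the angles. Whenever the noiseless problem is identifiable, which is the question studied in [1], [2], this is recovery of $(f,p)$ up to rotation and reflection.

### B. Theoretical results

**Theorem 1.** *Assume (1). There are random numbers $C_s$, not depending on $\mu$, such that*

$$\sup_{\mu,\,s}\ \frac{\big|\Lambda_s\mathcal W(\mu,s)-\mathcal E_{\tau_s}(P_{\mu,s},P_{\nu,\sigma})-C_s\big|}{1+\tau_s}\longrightarrow0$$

*in probability. The supremum is over all laws $\mu$ on $\mathcal K$ and all $s\in[0,\bar\sigma]$.*

The proof is in Appendix A. Intuitively, a simulated projection has $\log L$ nats with which to choose its partner among the measurements. Spending them on the noise achieves correlation $\rho$. Every nat spent on matching the signal is lost to the noise, at a price of $\tau_s$.

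**Theorem 2.** *Assume (1), and let $\bar s\to0$ with $\tau_{\bar s}$ bounded. There are random numbers $C'_s$, not depending on $g$, such that*

$$\sup_{g\in\mathcal F,\ 0<s\le\bar s}\Big|\Lambda_s\inf_q\mathcal W(\mu_{g,q},s)+\sup_q\mathcal L_{\tau_s}(g,q)-C'_s\Big|\longrightarrow0$$

*in probability.*

The proof is in Appendix B. When $\log L=o(m)$,

$$\tau_s\sim s\sigma\sqrt{\frac{m}{2\log L}}.$$

Simulating the true noise thus inflates the variance in the likelihood by $\sqrt{m/(2\log L)}$. Simulating the much smaller level $s=\rho\sigma$ restores $\tau_s\sim\sigma^2$.

For the next result, let $v$ be the least number such that $\int e^{\langle y,x-\bar x\rangle}\nu(dx)\le e^{v\|y\|^2/2}$ for all $y$. Hoeffding's lemma gives $v\le\mathrm{diam}(\mathrm{supp}\,\nu)^2/4$.

**Theorem 3 (true noise level).** *Assume (1), that $\nu$ is not a point mass, and that $\sigma\to\sigma_0$ and $\tau_\sigma\to\tau_0\in[0,\infty]$. Let $\hat\mu$ minimize $\mathcal W(\cdot,\sigma)$ over $\mathcal M$.*

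*(a) If $\tau_0=0$, then $\hat\mu$ is consistent.*

*(b) If $\tau_0>0$, there is $\delta>0$ such that $W_2(\hat\mu,\nu)\ge\delta$ with probability tending to one.*

*(c) If $\tau_0>v+\sigma_0^2$, then $W_2(\hat\mu,\delta_{\bar x})\to0$ in probability.*

The proof is in Appendix C. Within (1), this determines the sample complexity. For fixed $\sigma$, consistency holds if and only if $(\log L)/m\to\infty$, and every subexponential sample size gives collapse. For $\log L=O(m)$, consistency holds if and only if $\mathrm{SNR}\cdot\sqrt{m\log L}\to\infty$.

**Theorem 4 (learned noise level).** *Assume (1), and let $(\hat\mu,\hat s)$ minimize $\mathcal W$ over $\mathcal M\times[0,\bar\sigma]$. Then $\hat\mu$ is consistent and $\hat s/\rho-\sigma\to0$ in probability. Minimizers of $\mathcal W(\cdot,\rho\sigma)$ over $\mathcal M$ are also consistent.*

The proof is in Appendix D. Here $L$ may grow arbitrarily slowly, and the minimal loss itself diverges. The reason for consistency is the identity

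$$s^2+\tau_s=\sigma^2\qquad\text{at } s=\rho\sigma .$$

The variance that the generator omits is exactly the variance supplied by the implicit entropy term.

Theorems 1, 3 and 4 use tomography only through Lemma 1. The width bound there holds for any ellipsoid with square-summable semi-axes, by the Cauchy–Schwarz inequality. They therefore also cover 3D cryo-EM over a ball of $H^\beta$ volumes supported in the unit ball, with $\beta>1$.

## V. Numerical Values

The table evaluates the formulas above. It is not a simulation.

| $m$ | $L$ | learned noise ratio $\rho$ | variance inflation $\tau_\sigma/\sigma^2$ |
|---|---|---|---|
| $101$ | $2\times10^4$ | $0.42$ | $1.95$ |
| $128^2$ | $10^5$ | $0.037$ | $27$ |
| $256^2$ | $10^6$ | $0.021$ | $49$ |

The first row has the sizes of the noisy experiments in [1]. The others are typical of cryo-EM.

## VI. Conclusion

With an optimal critic, adversarial reconstruction is entropic deconvolution at a temperature set by the dimension, the sample size and the two noise levels. The physically correct simulator gives the wrong temperature, and learning the noise level corrects it. The results are asymptotic and concern bounded $\sigma$. They give no convergence rates and do not address small critic networks or training dynamics.

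## VII. Appendix

Lemmas 1–5 are stated and proved in Appendices E–I. Constants $C$ depend only on $\mathcal K$ and $\bar\sigma$. Put

$$N=m\rho^2\asymp\min(\log L,m)\to\infty .$$

For $d<m$, write $n=m-d$, $x^\flat=\Pi_dx$ and $x^\perp=(\Pi_m-\Pi_d)x$. Define

$$\Gamma(z)=\sup_{x\in\mathcal K}|\langle x^\perp,z\rangle|,\qquad w_d=\sup_{m>d}\mathbb E\,\Gamma(Z).$$

Let $\mathcal E^d(\mu)$ be the cost $\mathcal E_\tau(P_{\mu,s},P_{\nu,\sigma})$ computed with $d$ coordinates in place of $m$.

For $u$ uniform on $\mathbb S^{n-1}$, let $\Psi(t)$ be the probability that its first coordinate exceeds $t$. Set

$$G(t)=-\log\big(-\log(1-\Psi(t))\big),\qquad \rho_*=G^{-1}(\log L).$$

For every unit vector $U$, the variable $G(\langle U,u\rangle)$ is exactly standard Gumbel. Its mean is Euler's constant $\gamma$.

We use the Gumbel-max identity. If $G_i$ are independent standard Gumbel variables and $\pi$ is a probability vector, then $\max_i(G_i+\log\pi_i)$ is standard Gumbel and the maximizing index has law $\pi$.

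### A. Proof of Theorem 1

Fix $\varepsilon\in(0,1]$, and choose $d$ with $w_d\le\varepsilon$ by Lemma 1. By Kantorovich duality,

$$\mathcal W(\mu,s)=\min\mathbb E\,c,\qquad c=\|\Pi_mX+sZ-\zeta_I\|,$$

over couplings of $(X,Z)$ with a uniform index $I\in\{1,\dots,L\}$.

In Steps 1–4, $\mathbb E$ and $\|\cdot\|_r$ refer to such a coupling, with the data fixed. Terms $O(\cdot)$ and $o(\cdot)$ hold in probability over the data. They may depend on $\varepsilon$, but are uniform in $\mu$, $s$ and the coupling. Uniformity follows from Hölder's inequality, since a function of $(X,Z)$ alone, or of $I$ alone, has the same law under every coupling.

**Step 1: coordinates and classes.** Write $Z=(Z^\flat,rU)$ and $z_\ell=(z^\flat_\ell,r_\ell u_\ell)$, with $U,u_\ell\in\mathbb S^{n-1}$. Put

$$\xi=r-\sqrt n,\qquad \eta_\ell=r_\ell-\sqrt n,\qquad \omega=(X^\flat,Z^\flat,\xi),\qquad \omega_\ell=(x_\ell^\flat,z_\ell^\flat,\eta_\ell).$$

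The direction $U$ is independent of $\omega$, and the $u_\ell$ are independent of the $\omega_\ell$. The variables $\xi,\eta_\ell$ have bounded moments of every order and converge in law to $\mathcal N(0,\frac12)$.

Partition $\mathbb R^{2d+1}$ into finitely many products of nondegenerate intervals, and let $[\cdot]$ map each cell to one of its points. Choose the partition so that rounding moves $\omega$ and $\omega_\ell$ by less than $\varepsilon/\sqrt d$ in $L^2$, for every $\mu$ and $n$.

Group the indices $\ell$ into classes $j=1,\dots,k$ according to $[\omega_\ell]$, discarding cells of probability zero. Let class $j$ have size $L_j=\beta_jL$. Each $\beta_j$ converges in probability to a positive limit. We may therefore assume $\beta_j\ge\kappa$ for a fixed $\kappa>0$. Write $V=[\omega]$, and let $J$ be the class of $I$, identified with $[\omega_I]$.

Let $t_\ell=\langle U,u_\ell\rangle$, and let $\bar t_j$ be its maximum over class $j$. Define

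$$M_j=G(\bar t_j)-\log L_j,\qquad T_j=M_j+\log\beta_j,\qquad t_{\max}=\max_\ell|t_\ell| .$$

**Step 2: expansion of the cost.** Let $\tau=\tau_s$, $D=s^2+\sigma^2-2\rho_*s\sigma$ and $\lambda=\sqrt{nD}$. Since $D=(s-\sigma)^2+2s\sigma(1-\rho_*)$, Lemma 3(a) gives $\lambda/\Lambda_s\to1$ uniformly in $s$. Moreover $\Lambda_s^2\ge m\max(s,\sigma)^2(1-\rho^2)$. Hence

$$\lambda\to\infty,\qquad \tau/\lambda=O(N^{-1/2}). \tag{2}$$

Put $a=X^\flat+sZ^\flat$ and $b=x_I^\flat+\sigma z_I^\flat$. Then

$$c^2=\|a-b\|^2+s^2r^2+\sigma^2r_I^2-2s\sigma rr_It_I+e,$$

where

$$e=\|X^\perp-x_I^\perp\|^2+2\langle X^\perp-x_I^\perp,\ sZ^\perp-\sigma z_I^\perp\rangle .$$

Lemma 1 and Chebyshev's inequality give $\|e\|_4\le C\varepsilon$ with probability tending to one. Expanding the radii around $\sqrt n$ yields

$$c^2-\lambda^2=\Delta+2s\sigma rr_I(\bar t_J-t_I),\qquad \Delta=2\lambda h+\Xi, \tag{3}$$

with

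$$h=\frac{s(s-\rho_*\sigma)\,\xi+\sigma(\sigma-\rho_*s)\,\eta_I}{\sqrt D},$$

$$\Xi=\|a-b\|^2+s^2\xi^2+\sigma^2\eta_I^2-2\rho_*s\sigma\xi\eta_I-2s\sigma rr_I(\bar t_J-\rho_*)+e .$$

The two coefficients of $h$ are at most $s$ and $\sigma$ in absolute value. Its mean $\bar h_s$ depends on neither $\mu$ nor the coupling.

By Lemma 3(b),(c) and $\|rr_I/n-1\|_8\to0$,

$$\|s\sigma rr_I(\bar t_J-\rho_*)-\tau T_J\|_4=o(\tau).$$

Thus $\|\Xi\|_4=O(1+\tau)=o(\lambda)$ and $\|\Delta\|_4=O(\lambda)$.

Let $\psi(y)=\lambda\big(\sqrt{(\lambda^2+y)_+}-\lambda\big)$. This function is nondecreasing, and $\psi(c^2-\lambda^2)=\lambda(c-\lambda)$. For all real $y$,

$$|\psi(y)|\le|y|,\qquad \Big|\psi(y)-\frac y2\Big|\le\frac{Cy^2}{\lambda^2},\qquad \Big|\psi(y)-\frac y2+\frac{y^2}{8\lambda^2}\Big|\le\frac{C|y|^3}{\lambda^4}.$$

Define $\bar c=\lambda+\psi(\Delta)/\lambda$. By (3),

$$c\ge\bar c,\qquad c=\bar c\ \text{ if } t_I=\bar t_J,\qquad \|\bar c-\lambda\|_4=O(1). \tag{4}$$

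The third bound on $\psi$ gives $\psi(\Delta)=\lambda h+\Xi/2-h^2/2+o(1)$ in $L^1$. Introduce the quadratic form

$$Q_s(\omega,\omega_I)=\tfrac12\|a-b\|^2+\tfrac12\big(s^2\xi^2+\sigma^2\eta_I^2-2\rho_*s\sigma\xi\eta_I-h^2\big).$$

Its operator norm is at most $C$, and its arguments have $L^2$ norm at most $C\sqrt d$. Rounding therefore changes its mean by at most $C\varepsilon+o(1)$. Writing $\mathrm{err}$ for any term bounded in absolute value by $C\varepsilon+o(1+\tau)$, we obtain

$$\lambda(\mathbb E\bar c-\lambda-\bar h_s)=\mathbb E\,Q_s(V,J)-\tau\,\mathbb E\,T_J+\mathrm{err}. \tag{5}$$

**Step 3: lower bound.** The function $\max_j(M_j+\log\alpha_j)$ is 1-Lipschitz in $(M_j)$. Lemma 3(c) and the Gumbel-max identity give

$$\mathbb E\max_j(M_j+\log\alpha_j)=\gamma+o(1), \tag{6}$$

uniformly over probability vectors $\alpha$.

Take any coupling, condition on $V$, and let $\alpha$ be the conditional law of $J$. The direction $U$ is still uniform. By (6),

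$$\mathbb E[T_J\mid V]\le\gamma-\sum_j\alpha_j\log\frac{\alpha_j}{\beta_j}+o(1).$$

Averaging over $V$ and using (5) gives

$$\lambda(\mathbb E\bar c-\lambda-\bar h_s)\ge\mathbb E\,Q_s(V,J)+\tau\,\mathrm{MI}(V;J)-\gamma\tau+\mathrm{err}. \tag{7}$$

**Step 4: upper bound.** Prescribe any joint law of a pair $(V,J^\circ)$ with $J^\circ\sim\beta$. We construct a coupling that nearly realizes it.

Fix a fine triangulation of the simplex of probability vectors on $\{1,\dots,k\}$. Given $V$, choose a random vertex $\alpha$ of a cell containing $\mathrm{law}(J^\circ\mid V)$, so that the mean of $\alpha$ is this conditional law. Make the choice independently of $U$. Give each index $\ell$ in class $j$ the weight $\pi_\ell=\alpha_j/L_j$, and set

$$I_0=\operatorname*{argmax}_\ell\ \big(G(t_\ell)+\log\pi_\ell\big).$$

The class $J_0$ of $I_0$ maximizes $M_j+\log\alpha_j$, and $t_{I_0}=\bar t_{J_0}$.

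Apply Lemma 4 to each of the finitely many vertices. Given $\alpha$, the law of $I_0$ is within $\delta_N=e^{-N/30}$ of $\pi$ in total variation. The mean of $\pi_\ell$ is $\beta_j/L_j=1/L$. We can therefore alter $I_0$ on an event of probability at most $\delta_N$ to obtain an exactly uniform index $I$.

The law of $(V,J)$ is then within $2\delta_N$ of the prescribed law. Let $H$ denote Shannon entropy. By (6),

$$\mathbb E\,T_J=\gamma+\mathbb E\,H(\alpha)-H(\beta)+o(1).$$

Here the alteration changes $\mathbb E M_{J_0}$ by $O(\sqrt{\delta_N})$, by the Cauchy–Schwarz inequality. As the triangulation is refined, $\mathbb E H(\alpha)-H(\beta)$ tends uniformly to $-\mathrm{MI}(V;J^\circ)$.

It remains to bound $c-\bar c$, which vanishes when $I=I_0$. Since $\lambda(c-\lambda)\le(c^2-\lambda^2)/2$, (3) gives

$$\lambda(c-\bar c)\le2s\sigma rr_I\,t_{\max}+C\Delta^2/\lambda^2 .$$

By Lemma 3(b), the right side has $L^2$ norm $O(s\sigma m\rho+1)$. If $\rho^2\le\frac12$, then $s\sigma m\rho\le2\tau N$. Otherwise $s\sigma m\rho\le2\bar\sigma^2N$. Hence

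$$\lambda\,\mathbb E(c-\bar c)=O\big(\sqrt{\delta_N}\,N(1+\tau)\big)=o(1+\tau).$$

The triangulation was arbitrary, so (5) yields

$$\lambda(\mathcal W(\mu,s)-\lambda-\bar h_s)\le\mathbb E\,Q_s(V,J^\circ)+\tau\,\mathrm{MI}(V;J^\circ)-\gamma\tau+\mathrm{err}. \tag{8}$$

**Step 5: conclusion.** By (4), (7) and (8),

$$\lambda(\mathcal W(\mu,s)-\lambda-\bar h_s)=\inf\big\{\mathbb E\,Q_s(V,J)+\tau\,\mathrm{MI}(V;J)\big\}-\gamma\tau+\mathrm{err}, \tag{9}$$

where the infimum is over joint laws with the given marginals.

By Lemma 2(b), replacing these marginals by the population laws of $\omega$ and $\omega_1$ costs $C\varepsilon+o(1)$. The form $Q_s$ is the sum of $\frac12\|a-b\|^2$ and a function of the two radii, and each radius is independent of the other coordinates on its side. By Lemma 2(a),(c), the infimum becomes $\mathcal E^d(\mu)$ plus a term free of $\mu$. Subtracting the case $\mu=\delta_0$ gives

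$$\lambda\big(\mathcal W(\mu,s)-\mathcal W(\delta_0,s)\big)=\mathcal E^d(\mu)-\mathcal E^d(\delta_0)+\mathrm{err}.$$

The right side is $O(1+\tau)$, so $\lambda$ may be replaced by $\Lambda_s$. By Lemma 2(d), $\mathcal E^d$ may be replaced by $\mathcal E^m$. Since $\varepsilon$ was arbitrary, the theorem holds with $C_s=\Lambda_s\mathcal W(\delta_0,s)-\mathcal E^m(\delta_0)$. $\blacksquare$

### B. Proof of Theorem 2

Fix $\varepsilon$ and $d$ as above, and write $\tau=\tau_s$. Keeping $\tau$ fixed, replacing $s$ by $0$ changes $\mathcal E^d(\mu)$ by $o(1)$, by Lemma 2(b). Theorem 1 and Lemma 2(d) then show that $\Lambda_s\mathcal W(\mu,s)$ equals $\mathcal E_\tau(P_{\mu,0},P_{\nu,\sigma})$, up to a term free of $\mu$ and an error $C\varepsilon+o(1)$.

We next follow [14]. Let $Y\sim P_{\nu,\sigma}$ and

$$F_\mu(y)=\tau\log\int\exp\Big(\frac{\langle\Pi_mx,y\rangle-\|\Pi_mx\|^2/2}{\tau}\Big)\mu(dx).$$

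For any conditional law of $\theta$ given $Y$, the Gibbs variational principle gives

$$\tfrac12\mathbb E\|Y-\Pi_m\mathcal P_\theta g\|^2+\tau\,\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\theta\mid Y)\,\|\,q\big)\ \ge\ \tfrac12\mathbb E\|Y\|^2-\mathbb E F_{\mu_{g,q}}(Y),$$

with equality for the Gibbs law. For a fixed conditional law, the minimum over $q$ of the expected divergence is $\mathrm{MI}(\theta;Y)$, attained at the marginal of $\theta$. Minimizing in both orders and using Lemma 2(a),

$$\inf_q\mathcal E_\tau(P_{\mu_{g,q},0},P_{\nu,\sigma})=\tfrac12\mathbb E\|Y\|^2-\sup_q\mathbb E F_{\mu_{g,q}}(Y).$$

Finally, $\mathcal L_\tau(g,q)$ equals $\frac1L\sum_\ell F_{\mu_{g,q}}(\zeta_\ell)$ plus a term free of $(g,q)$. Replacing $\Pi_m$ by $\Pi_d$ in $F_\mu$ changes $F_\mu(\zeta_\ell)$ by at most $C(\varepsilon+\Gamma(z_\ell))$. The result is a $C$-Lipschitz function of $(x_\ell^\flat,z_\ell^\flat)$, whatever $\mu$ and $\tau$ are. The empirical law of these vectors converges in $W_1$. Thus the empirical and population means of $F_\mu$ differ by at most $C\varepsilon+o(1)$, uniformly.

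Normalize all additive constants at $g=0$ and let $\varepsilon\to0$. $\blacksquare$

### C. Proof of Theorem 3

We begin with an observation that is also used in Appendix D. Suppose that $(s,\sigma,\tau_s)$ converges in probability to a finite deterministic limit $(s_0,\sigma_0,\tau_0)$, where $s$ may depend on the data. At the limiting parameters, define

$$\Phi(\mu)=\lim_{d\to\infty}\big(\mathcal E^d(\mu)-\mathcal E^d(\delta_0)\big).$$

By Lemma 2(b),(d), this limit is uniform and $\Phi$ is continuous. The same lemma and Theorem 1 give

$$\sup_\mu\big|\Lambda_s(\mathcal W(\mu,s)-\mathcal W(\delta_0,s))-\Phi(\mu)\big|\to0 \tag{10}$$

in probability. Since $\mathcal M$ is compact, minimizers of $\mathcal W(\cdot,s)$ approach the compact set $\operatorname{argmin}_{\mathcal M}\Phi$.

Take $s=\sigma$. For $\tau_0<\infty$, parts (a), (b) and (c) follow from the corresponding parts of Lemma 5. The competitors used there belong to $\mathcal M$ by Lemma 1.

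Now let $\tau_0=\infty$. It suffices to prove (c), which implies (b). Use the notation of Appendix A with an optimal coupling for $\hat\mu$. Compare (7) with (8) for independent $V$ and $J^\circ$:

$$\tau\,\mathrm{MI}(V;J)+\lambda\,\mathbb E(c-\bar c)\le O(1)+o(\tau).$$

Hence $\mathrm{MI}(V;J)\to0$. By (2) and (4), also $\mathbb E|c-\lambda|=O(1)$.

Keep the coupling and replace $X$ by $\bar x$. The new cost is $c'=\|\Pi_m\bar x+\sigma Z-\zeta_I\|$. With $\tilde X=\Pi_m(X-\bar x)$,

$$\Theta:=c^2-c'^2=\|\tilde X\|^2+2\sigma\langle\tilde X,Z\rangle-2\langle\tilde X,\zeta_I-\Pi_m\bar x\rangle .$$

Lemma 1 gives $\|\Theta\|_2=O(1)$. The middle term has mean zero. In the last term, truncating to $d$ coordinates and rounding cost $C\varepsilon+o(1)$. By Pinsker's inequality, the law of $(V,J)$ is within $o(1)$ of the product of its marginals. The empirical mean of $\zeta_\ell^\flat$ tends to $\bar x^\flat$. Therefore

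$$\mathbb E\,\Theta\ge\mathbb E\|\tilde X\|^2-C\varepsilon-o(1).$$

We have $\lambda(c-c')=\Theta\lambda/(c+c')$ and $|c-c'|\le C$. The ratio $\lambda/(c+c')$ tends to $\frac12$ in probability under the coupling, and is at most $2$ on $\{\bar c\ge\lambda/2\}$. By (4), the complementary event has probability $O(\lambda^{-4})$. It follows that

$$\lambda\,\mathbb E(c-c')=\tfrac12\mathbb E\,\Theta+o(1).$$

Optimality gives $\mathbb Ec=\mathcal W(\hat\mu,\sigma)\le\mathcal W(\delta_{\bar x},\sigma)\le\mathbb Ec'$. Thus $\mathbb E\|\tilde X\|^2\le C\varepsilon+o(1)$. Since $\varepsilon$ is arbitrary and $\Pi_mx\to x$ uniformly on $\mathcal K$, (c) follows. $\blacksquare$

### D. Proof of Theorem 4

Take $\varepsilon=1$ in Appendix A. The infimum in (9) is $O(1)$, so uniformly in $\mu$ and $s$,

$$\mathcal W(\mu,s)=\lambda+\bar h_s+O(1+\tau_s)/\lambda. \tag{11}$$

Let $s_*=\rho_*\sigma$ and $y=\sqrt n(\hat s-s_*)$. Let $\lambda$ and $\lambda_*$ now denote the values at $\hat s$ and $s_*$. Then $\lambda^2=\lambda_*^2+y^2$, and so

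$$\lambda_*(\lambda-\lambda_*)\le y^2/2\le\lambda(\lambda-\lambda_*),\qquad \lambda/\lambda_*\le1+|y|/\lambda_* .$$

The mean of $\xi$ is $O(n^{-1/2})$, and $\bar\eta=\frac1L\sum_\ell\eta_\ell=o(1)$. From the definition of $h$,

$$\lambda(\bar h_{\hat s}-\bar h_{s_*})=O(1)-\bar\eta\Big(\frac{\lambda_*(\lambda-\lambda_*)}{\sqrt n}+\rho_*\sigma y\Big)=O(1)+o(y^2+|y|).$$

Furthermore,

$$\tau_{s_*}=\sigma^2(1-\rho^2)+o(1),\qquad |\tau_{\hat s}-\tau_{s_*}|\le C|y|/\sqrt N .$$

Substituting these estimates in (11) gives

$$0\ge\lambda\big(\mathcal W(\hat\mu,\hat s)-\mathcal W(\hat\mu,s_*)\big)\ge\big(\tfrac12-o(1)\big)y^2-O(1+|y|).$$

Thus $y=O(1)$. Since $\sqrt n\rho\to\infty$ and $\rho_*/\rho\to1$, we conclude that

$$\hat s/\rho-\sigma\to0,\qquad \tau_{\hat s}-\sigma^2(1-\rho^2)\to0 .$$

Every subsequence has a further subsequence on which $\sigma$ and $\rho$ converge. Along it, (10) applies to $s=\hat s$, with $s_0^2+\tau_0=\sigma_0^2$. Lemma 5(a) gives consistency. The same argument applies to $s=\rho\sigma$. $\blacksquare$

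### E. Lemma 1

*The sets $\mathcal K$ and $\mathcal M$ are compact. The set $\mathcal M$ contains $\delta_{\bar x}$ and the law $\nu_t$ of $tX$, for $X\sim\nu$ and $t\in[0,1]$. Moreover,*

$$w_d\to0,\qquad \sup_{x\in\mathcal K}\|x^\perp\|\le2w_d,\qquad \mathbb E\,\Gamma(Z)^8\le Cw_d^8 .$$

*Proof.* The class $\mathcal F$ is compact in $L^2$, and $(g,\theta)\mapsto\mathcal P_\theta g$ is continuous. This gives compactness. The class is also convex and rotation invariant, and it contains $0$. Hence $tf\in\mathcal F$, and $\bar x$ is the projection at angle $0$ of $\int f\circ R_\theta\,p(d\theta)\in\mathcal F$, where $R_\theta$ is the rotation by $\theta$.

Each $x\in\mathcal K$, extended by zero, has total variation at most $B$. Let $E_j$ be the mean-zero primitive of the $j$th basis function. For $j\ge2$, it is a sinusoid of frequency $O(j)$ and amplitude $O(1/j)$. Integration by parts gives

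$$\Gamma(Z)\le B\,\Big\|\sum_{d<j\le m}Z_jE_j\Big\|_\infty .$$

The terms with $2^i<j\le2^{i+1}$ form a Gaussian trigonometric polynomial of degree $O(2^i)$ and pointwise variance $O(2^{-i})$. By Bernstein's inequality, its supremum is at most twice its maximum over $O(2^i)$ grid points. Its expected supremum is therefore $O(\sqrt{(i+1)2^{-i}})$. Summing over blocks gives $w_d=O(\sqrt{\log d/d})$.

Finally, $\|x^\perp\|=\sqrt{\pi/2}\,\mathbb E|\langle x^\perp,Z\rangle|\le2w_d$. Thus $\Gamma$ is $2w_d$-Lipschitz, and Gaussian concentration gives the moment bound. $\square$

### F. Lemma 2

*Consider the value $\inf\{\mathbb E\,Q(A,A')+\tau\,\mathrm{MI}(A;A')\}$, for a quadratic form $Q$ and fixed marginals with finite second moments.*

*(a) Adjoining to $A$ or $A'$ coordinates on which $Q$ does not depend leaves the value unchanged.*

*(b) Among marginals with $L^2$ norm at most $R$, the value is $C\|Q\|R$-Lipschitz for $W_2$, uniformly in $\tau$. For fixed $d$, $\mathcal E^d(\mu)$ is jointly continuous in $(\mu,s,\sigma,\tau)$, including at $\tau=0$.*

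*(c) For product marginals and an additive cost, the value is additive.*

*(d) If $w_d\le1$, then for all $m>d$, $s,\sigma\in[0,\bar\sigma]$ and $\tau\ge0$, the difference $\mathcal E^m(\mu)-\mathcal E^d(\mu)$ is within $Cw_d$ of a number free of $\mu$.*

*Proof.* Passing $A$ and $A'$ through independent Markov kernels cannot increase mutual information. For (a), use the kernels that delete or resample the extra coordinates.

For (b), use the kernels of optimal $W_2$ couplings between the old and new marginals, as in [21], and apply the Cauchy–Schwarz inequality. Continuity in $\tau$ follows by rounding to finitely supported marginals, for which mutual information is bounded.

For (c), independence of $A_1$ and $A_2$ gives

$$\mathrm{MI}(A_1,A_2;A_1',A_2')\ge\mathrm{MI}(A_1;A_1')+\mathrm{MI}(A_2;A_2'),$$

with equality for product couplings.

For (d), part (a) lets us couple the underlying signals and noises. The term $e$ of Appendix A satisfies $\mathbb E|e|\le Cw_d$ under every coupling, by Lemma 1. After deleting it, (a) and (c) split the value into $\mathcal E^d(\mu)$ and a cost between two centered Gaussians. $\square$

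### G. Lemma 3

*Assume (1), fix $d$, and condition on $k$ classes with $\beta_j\ge\kappa$.*

*(a) Uniformly over $|T|\le2\log N$, the number $t=G^{-1}(\log L+T)$ satisfies*

$$t/\rho\to1,\qquad \frac{1-t^2}{1-\rho^2}\to1,\qquad G'(t)\sim\frac{n\rho}{1-\rho^2}.$$

*(b) For every finite $r\ge1$, with norms taken over $U$, we have in probability*

$$\|t_{\max}\|_r=O(\rho),\qquad \Big\|\frac{n\rho}{1-\rho^2}(\bar t_j-\rho_*)-T_j\Big\|_r\to0 .$$

*(c) The law of $(M_1,\dots,M_k)$ over $U$ converges in probability, in every $W_r$, to that of $k$ independent standard Gumbel variables.*

*Proof.* (a) We have $-\Psi'(t)=c_n(1-t^2)^{(n-3)/2}$ with $c_n\asymp\sqrt n$. Put $\phi(t)=-\frac{n-1}2\log(1-t^2)$. For $t>0$, integration by parts gives

$$\Psi(t)=\frac{c_ne^{-\phi(t)}}{(n-1)t}-\int_t^1\frac{c_ne^{-\phi(x)}}{(n-1)x^2}\,dx .$$

The integral lies between $0$ and $\Psi(t)/((n-1)t^2)$. Therefore

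$$\phi'(t)\le-\frac{\Psi'(t)}{\Psi(t)}\le\phi'(t)\Big(1+\frac1{(n-1)t^2}\Big),\qquad \phi'(t)=\frac{(n-1)t}{1-t^2}. \tag{12}$$

The same identity gives $G(t)=\phi(t)+\log(\sqrt n\,t)+O(1)$ for $t\ge n^{-1/2}$. Differentiating the definition of $G$ gives $G'=(1+O(\Psi))(-\Psi'/\Psi)$ for $t>0$.

For $t$ as in (a), it follows that $t>0$, $nt^2\to\infty$ and $nt^2=O(N)$. Thus $\phi(t)=\log L+O(\log N)$. By (1), $(1-\rho^2)^{-1}=o(m)$, and hence

$$\log(1-t^2)=(1+O(1/m))\log(1-\rho^2)+O(m^{-1}\log N)=\log(1-\rho^2)+o(\rho^2).$$

This proves the first two claims. The third follows from (12).

(b) By Markov's inequality, it suffices to take the norms jointly over $U$ and the $u_\ell$. Under this joint law, $M_j$ is standard Gumbel. The estimate $\Psi(t)\le e^{-nt^2/2}$ and a union bound give

$$\|t_{\max}\|_r=O\big(\min(1,\sqrt{\log L/n})\big)=O(\rho).$$

Let $Y_j=n\rho(\bar t_j-\rho_*)/(1-\rho^2)$, and recall that $\bar t_j=G^{-1}(\log L+T_j)$. There are three ranges.

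- On $\{|T_j|\le2\log N\}$, part (a) gives $Y_j=(1+o(1))T_j$.
- On $\{T_j>2\log N\}$, (12) and the monotonicity of $\phi'$ give $0\le Y_j\le2T_j$. This range contributes $o(1)$.
- The event $\{T_j<-2\log N\}$ has probability at most $e^{-\kappa N^2}$. Also $\|Y_j\|_{2r}=O(N/(1-\rho^2))=O(N^2)$, because either $\rho^2\le\frac12$ or $(1-\rho^2)^{-1}\le m\le2N$. By the Cauchy–Schwarz inequality, this range also contributes $o(1)$.

(c) Write $|\cdot|$ for normalized surface measure. For any subsets $A_\ell,A'_\ell$ of the sphere, telescoping the product gives

$$\prod_\ell\big(1-|A_\ell\cup A'_\ell|\big)\le\prod_\ell(1-|A_\ell|)(1-|A'_\ell|)+\sum_\ell|A_\ell\cap A'_\ell| . \tag{13}$$

Fix $y\in\mathbb R^k$. The event $\{M_j\le y_j\text{ for all }j\}$ says that each $u_\ell$ avoids a cap $A_\ell(U)$ of measure $O(1/L)$. Its probability over $U$ has mean $\prod_j\exp(-e^{-y_j})$.

Apply (13) with an independent copy $U'$. The variance of this probability is at most

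$$\sum_\ell\mathbb E|A_\ell(U)\cap A_\ell(U')|=\sum_\ell|A_\ell|^2=O(1/L).$$

This proves weak convergence in probability. All moments of the $M_j$ have bounded expectation, so the convergence holds in every $W_r$. $\square$

### H. Lemma 4

*Assume (1). Let $\pi$ be a probability vector, independent of the $u_\ell$, with $\pi_\ell\le1/(\kappa L)$. Let $\hat\pi_\ell$ be the measure of the set of $U$ for which $\ell$ maximizes the score $G(\langle U,u_\ell\rangle)+\log\pi_\ell$. With probability tending to one,*

$$\sum_\ell|\hat\pi_\ell-\pi_\ell|\le e^{-N/30}.$$

*Proof.* The Gumbel-max identity gives $\mathbb E\hat\pi_\ell=\pi_\ell$. Let $\tilde\pi_\ell$ count only those $U$ for which $\ell$ wins with score at least $-\log N$. The winning score is standard Gumbel, so

$$\sum_\ell\mathbb E(\hat\pi_\ell-\tilde\pi_\ell)=e^{-N}.$$

Put $t_0=G^{-1}(\log L-2\log N)$, which is asymptotic to $\rho$ by Lemma 3(a). The cap $\mathcal C(U)=\{u:\langle U,u\rangle\ge t_0\}$ has measure $p_0\le N^2/L$. For large $N$, any index $i$ with score at least $-\log N$ has $u_i\in\mathcal C(U)$.

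Write $\mathbb E\tilde\pi_\ell^2$ as the probability that $\ell$ wins with such a score at both of two independent points $U,U'$. Condition on $U,U',u_\ell$. Winning requires $u_\ell\in\mathcal C(U)\cap\mathcal C(U')$. It also requires each other $u_i$ to avoid two caps, contained in $\mathcal C(U)$ and $\mathcal C(U')$ respectively.

Apply (13). The product term averages to $(\mathbb E\tilde\pi_\ell)^2$, because $\langle U,u_\ell\rangle$ and $\langle U',u_\ell\rangle$ are independent. Thus

$$\operatorname{Var}\tilde\pi_\ell\le L\,\mathbb E\,|\mathcal C(U)\cap\mathcal C(U')|^2 .$$

Define $t_1\in(t_0,1)$ by $t_1^2(1+t_1)=2t_0^2$. If $\langle U,U'\rangle\le t_1$, every $u$ in the intersection satisfies

$$\Big\langle u,\frac{U+U'}{\|U+U'\|}\Big\rangle\ge t_0\sqrt{\frac2{1+t_1}}=t_1 .$$

The intersection then has measure at most $\Psi(t_1)$. In all cases its measure is at most $p_0$, and the mean of its measure is $p_0^2$. The event $\langle U,U'\rangle>t_1$ has probability $\Psi(t_1)$. Together these give

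$$\mathbb E\,|\mathcal C(U)\cap\mathcal C(U')|^2\le2p_0^2\,\Psi(t_1).$$

Next,

$$\frac{1-t_0^2}{1-t_1^2}=1+\frac{t_1^2}{2(1+t_1)}\ge1+\frac{t_0^2}4\ge e^{t_0^2/5}.$$

Integrating the first inequality of (12) gives $\Psi(t_1)\le p_0e^{-(n-1)t_0^2/10}\le p_0e^{-N/11}$. Consequently,

$$\mathbb E\sum_\ell|\hat\pi_\ell-\pi_\ell|\le2e^{-N}+L\sqrt{2Lp_0^3e^{-N/11}}\le2e^{-N}+2N^3e^{-N/22}.$$

Markov's inequality completes the proof. $\square$

### I. Lemma 5

*Let $\Phi$ be the functional of Appendix C, with finite parameters $(s,\sigma,\tau)$.*

*(a) If $s^2+\tau=\sigma^2$, then $\nu$ is its unique minimizer.*

*(b) If $s=\sigma$, $\tau>0$ and $\nu$ is not a point mass, then $\Phi(\nu_t)<\Phi(\nu)$ for some $t\in(0,1)$.*

*(c) If $\tau>v+\sigma^2$, then $\delta_{\bar x}$ is its unique minimizer.*

*Proof.* We work in dimension $d$, suppress $\Pi_d$, and prove bounds that survive as $d\to\infty$.

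(a) Suppose $\tau>0$, and let $p_\mu$ be the density of $P_{\mu,s}*\mathcal N(0,\tau I_d)=P_{\mu,\sigma}$. For $Y\sim P_{\nu,\sigma}$, the Gibbs principle gives

$$\mathcal E^d(\mu)\ge-\tau\,\mathbb E\log p_\mu(Y)-\frac{\tau d}2\log(2\pi\tau).$$

Equality holds for $\mu=\nu$, using the coupling that adds independent $\mathcal N(0,\tau I_d)$ noise. Therefore

$$\mathcal E^d(\mu)-\mathcal E^d(\nu)\ge\tau\,\mathrm{KL}(P_{\nu,\sigma}\,\|\,P_{\mu,\sigma}).$$

For $\tau=0$, the difference equals $\frac12W_2^2(P_{\mu,\sigma},P_{\nu,\sigma})$. Both lower bounds are nondecreasing in $d$. If $\mu\ne\nu$, they are positive for large $d$, since Gaussian convolution is injective.

(b) Let $R=\sup_{x\in\mathcal K}\|x\|$, and let $(A,Y)$ be optimal for $\mathcal E^d(\nu)$. We use the following standard result [22, Thm. 4.2]. For marginals with finite second moments and $\tau>0$, the optimal coupling is unique, and its density with respect to their product has the form $e^{u(a)+u'(y)+\langle a,y\rangle/\tau}$.

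In particular, $(A,Y)$ is exchangeable, and the conditional law of $Y$ given $A=a$ is the tilt of a fixed measure by $e^{\langle a,y\rangle/\tau}$.

Write $A=X+\sigma Z$, drawing $(X,Z)$ given $A$ independently of $Y$. Coupling $tX+\sigma Z$ with $Y$ does not increase mutual information. Hence

$$\mathcal E^d(\nu_t)\le\mathcal E^d(\nu)-(1-t)\,\mathbb E\langle X,A-Y\rangle+\tfrac12(1-t)^2R^2 .$$

It suffices to bound $\mathbb E\langle X,A-Y\rangle$ below by a positive number independent of large $d$. Fix a coordinate $i$ for which $X_i$ is not constant.

If $\sigma=0$, any two of the tilts have density ratio at least $e^{-4R^2/\tau}$. Their mixture is $\nu$, so the coupling dominates $e^{-4R^2/\tau}\nu\otimes\nu$. Thus

$$\mathbb E\langle X,A-Y\rangle=\tfrac12\mathbb E\|A-Y\|^2\ge e^{-4R^2/\tau}\operatorname{Var}X_i .$$

If $\sigma>0$, let $\chi(a)=\mathbb E[X\mid A=a]$. Its Jacobian is $\operatorname{Cov}(X\mid A=a)/\sigma^2$, a symmetric matrix between $0$ and $(R^2/\sigma^2)I_d$. Integrating it along segments and using exchangeability,

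$$\mathbb E\langle X,A-Y\rangle=\tfrac12\mathbb E\langle\chi(A)-\chi(Y),A-Y\rangle\ge\frac{\sigma^2}{2R^2}\,\mathbb E\|\chi(A)-\chi(Y)\|^2 . \tag{14}$$

Put $\varphi(a)=\mathbb E[\chi_i(A)-\chi_i(Y)\mid A=a]$. The normalizer of the tilt is finite almost everywhere, hence everywhere by convexity. So $\varphi$ is smooth and bounded, and

$$\partial_i\varphi(A)=\frac{\operatorname{Var}(X_i\mid A)}{\sigma^2}+\frac{\operatorname{Cov}\big(\chi_i(A)-\chi_i(Y),\,Y_i\mid A\big)}{\tau}.$$

Gaussian integration by parts gives $\mathbb E\,\partial_i\varphi(A)=\mathbb E[\varphi(A)Z_i]/\sigma$. By the Cauchy–Schwarz inequality,

$$\frac{\mathbb E\operatorname{Var}(X_i\mid A)}{\sigma^2}\le\|\chi_i(A)-\chi_i(Y)\|_2\Big(\frac1\sigma+\frac{R+\sigma}\tau\Big).$$

The left side is at least its value when all coordinates of $X+\sigma Z$ are observed. That value is positive. Indeed, the laws of $x+\sigma Z$ for $x\in\ell^2$ are mutually absolutely continuous by the Cameron–Martin theorem, so $X_i$ is not a function of the observation. Together with (14), this gives the required bound.

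(c) Take any coupling of $(X,Z)$, where $X\sim\mu$, with $Y\sim P_{\nu,\sigma}$. Put $\tilde X=X-\bar x$ and $\tilde Y=Y-\bar x$. Independence of $X$ and $Z$ gives

$$\tfrac12\mathbb E\|X+sZ-Y\|^2=\tfrac12\mathbb E\|sZ-\tilde Y\|^2+\tfrac12\mathbb E\|\tilde X\|^2-\mathbb E\langle\tilde X,\tilde Y\rangle$$

and $\mathrm{MI}(X,Z;Y)\ge\mathrm{MI}(Z;Y)+\mathrm{MI}(X;Y)$. The Gibbs principle, applied conditionally on $X$, gives

$$\mathbb E\langle\tilde X,\tilde Y\rangle\le\tau\,\mathrm{MI}(X;Y)+\frac{v+\sigma^2}{2\tau}\,\mathbb E\|\tilde X\|^2 .$$

Combining these, using Lemma 2(a), and letting $d\to\infty$,

$$\Phi(\mu)-\Phi(\delta_{\bar x})\ge\frac12\Big(1-\frac{v+\sigma^2}\tau\Big)\int\|x-\bar x\|^2\,\mu(dx).\qquad\square$$
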